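# A Short Proof of the Complexity of Accelerated Sinkhorn for Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Optimal Transport (POT) asks for the cheapest way to move a prescribed amount of mass between two measures. Truong et al. proposed an accelerated Sinkhorn method for it, ASPOT, with complexity $\tilde{\mathcal O}(n^{7/3}\|C\|_\infty^{4/3}\varepsilon^{-5/3})$. We give a short, self-contained proof of this bound. Nesterov's potential pays for the distance that the primal iterates travel, and they must keep travelling until the constraints nearly hold. We correct one misprint in the pseudocode and add one line that rescales an oversized iterate, and we show that the bound is false without that line. With a larger step, the same proof gives $\tilde{\mathcal O}(n^{7/3}\|C\|_\infty^{4/3}\varepsilon^{-4/3})$.

## 1. Introduction

Entropic regularization turns optimal transport into a matrix scaling problem, which Sinkhorn's algorithm solves at a cost of $\mathcal O(n^2)$ per iteration [2, 3]. POT has a third group of constraints, which fixes the transported mass. Nguyen et al. [4] designed a rounding procedure for POT and analyzed three solvers. Truong et al. [1] then introduced ASPOT, a POT counterpart of the accelerated Sinkhorn method of Lin, Ho and Jordan [5].

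The argument in [1] is the only one we know for ASPOT. It derives a recursion for the dual gap and then a $1/t^2$ rate. It evaluates the gain of each type of scaling step, applies a Pinsker-type inequality from [3], and sums over the second half of the run. It imports a bound on the dual solution from [4], and it obtains the accuracy of the output from a reduction to balanced transport [6, 7]. It also treats the dual as globally smooth, which it is not, and it analyzes a greedy choice of block although the pseudocode is cyclic. This raises two questions:

1. Can the iteration bound be read directly from one inequality?
2. What does the algorithm need for that inequality to hold?

Our contributions are the following.

1. We prove the bound of [1], with its parameter values, by one telescoping sum. The proof needs no intermediate rate, case analysis of scaling steps, Pinsker inequality or reduction to balanced transport, and it invokes no outside result. It covers both the cyclic and the greedy rule.
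2. We show that a one-line guard on the total mass can replace global smoothness, and that the bound fails if the guard is omitted.
3. The proof allows a constant step size, which lowers the exponent of $1/\varepsilon$ to $4/3$.

| Algorithm | Complexity for $\Vert C\Vert_\infty=1$ |
|---|---|
| Feasible Sinkhorn [4] | $\tilde{\mathcal O}(n^2/\varepsilon^4)$ |
| APDAGD [4] | $\tilde{\mathcal O}(n^{5/2}/\varepsilon)$ |
| Dual Extrapolation [4] | $\tilde{\mathcal O}(n^2/\varepsilon)$ |
| **Guarded ASPOT, step size of [1] (Theorem 1)** | $\tilde{\mathcal O}(n^{7/3}/\varepsilon^{5/3})$ |
| **Guarded ASPOT, constant step size (Remark 3)** | $\tilde{\mathcal O}(n^{7/3}/\varepsilon^{4/3})$ |

**Table 1.** Operation counts for POT.

## 2. Preliminaries

### 2.1. Problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, inequalities, and scalar functions are all applied entrywise.

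The data are a cost matrix $C\in\mathbb R_+^{n\times n}$ and an *admissible* triple $b=(r,c,s)$, meaning that $r,c\in\mathbb R^n_+$ and $0\le s\le\min\{\|r\|_1,\|c\|_1\}$. Collect a plan and its slacks in one vector $x=(X,p,q)$, and put $d=(C,0,0)$. POT is the linear program
$$
\min_{x\ge0,\ Ax=b}\langle d,x\rangle,\qquad Ax=\big(X\mathbf 1+p,\ X^\top\mathbf 1+q,\ \mathbf 1^\top X\mathbf 1\big).
$$
The constraints form three blocks, indexed by $k=0,1,2$. Each coordinate of $x$ occurs at most once in each block.

**Definition 1.** A plan $X$ is an *$\varepsilon$-approximation* if it is part of a feasible $x$ whose cost exceeds the minimum by at most $\varepsilon$.

We use the following normalization, which is discussed in Section 6.7:
$$
n\ge4,\qquad \max\{\|r\|_1,\|c\|_1\}=1,\qquad 0<s<1,\qquad 0<\varepsilon\le\min\{1,\|C\|_\infty\}. \tag{1}
$$

### 2.2. The entropic dual

The parameters are those of [1]:
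$$
\gamma=\frac{\varepsilon}{4\log n},\qquad \tilde\varepsilon=\frac{\varepsilon}{8\|C\|_\infty},\qquad L=\frac{3(\|r\|_1+\|c\|_1-s)}{\gamma},\qquad \tilde r=\Big(1-\frac{\tilde\varepsilon}8\Big)r+\frac{\tilde\varepsilon}{8n}\mathbf 1,
$$
with $\tilde c$ defined like $\tilde r$. Put $\tilde b=(\tilde r,\tilde c,s)$ and $M=\|\tilde r\|_1+\|\tilde c\|_1-s$. Smoothing raises $\|r\|_1+\|c\|_1-s\ge1$ by at most $1/64$, and $3/\gamma\ge16$. Hence
$$
1\le M\le 2,\qquad L\ge12M,\qquad \|\tilde b-b\|_1\le\tilde\varepsilon/2. \tag{2}
$$

For $z=(u,v,w)\in\mathbb R^{2n+1}$, define the primal point and the dual objective by
$$
x(z)=\exp(A^\top z-d/\gamma),\qquad \varphi(z)=\|x(z)\|_1-\langle z,\tilde b\rangle .
$$
Explicitly, $X_{ij}=e^{u_i+v_j+w-C_{ij}/\gamma}$, $p=e^u$ and $q=e^v$. The gradient $\nabla\varphi(z)=Ax(z)-\tilde b$ is the constraint residual, and $\nabla_k\varphi$ denotes its $k$th block.

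The *scaling step* $G_k$, called GreenkhornStep in [1], adds $\log\tilde b_k-\log(Ax(z))_k$ to block $k$ of $z$. It enforces that block exactly, so $\nabla_k\varphi(G_k(z))=0$.

Finally, the vector $\mathbf e=(\mathbf 1,\mathbf 1,-1)$ satisfies $A^\top\mathbf e=\mathbf 1$ and $\langle\tilde b,\mathbf e\rangle=M$. Therefore
$$
x(z+\lambda\mathbf e)=e^\lambda x(z),\qquad \langle\nabla\varphi(z),\mathbf e\rangle=\|x(z)\|_1-M. \tag{3}
$$

## 3. Algorithm Development

The method first makes the residual of the smoothed problem small. It then rounds to the original constraints with ROUND-POT [4], which is recalled in Section 6.5.

**Theorem 1.** *Algorithm 1 returns an $\varepsilon$-approximation in*
$$
\mathcal O\!\left(\frac{n^{7/3}\|C\|_\infty^{4/3}\log n}{\varepsilon^{5/3}}\right)
$$
*arithmetic operations.*

**Remark 1.** This is the bound of [1, Theorem 1], with the logarithms made explicit. As in [1], the constant may depend on $s$. Here it does so only through $\log\frac1{s(1-s)}$.

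> **Algorithm 1: ASPOT with a mass guard**
>
> Set $\check z^0=\tilde z^0=0$ and $\theta_0=1$. For $t=0,1,2,\dots$, with $k=t\bmod 3$:
>
> 1. Set $\bar z^t=(1-\theta_t)\check z^t+\theta_t\tilde z^t$.
> 2. (Guard) If $\|x(\bar z^t)\|_1>L/12$, add $\log\big(M/\|x(\bar z^t)\|_1\big)\,\mathbf e$ to $\bar z^t$.
> 3. Set $\tilde z^{t+1}=\tilde z^t-\nabla\varphi(\bar z^t)/(L\theta_t)$ and $\grave z^t=\bar z^t+\theta_t(\tilde z^{t+1}-\tilde z^t)$.
> 4. Set $\hat z^t=G_k(\grave z^t)$, and let $z^t$ minimize $\varphi$ over $\{\check z^t,\hat z^t\}$.
> 5. If $\|\nabla\varphi(z^t)\|_1\le\tilde\varepsilon$, round $x(z^t)$ to the data $b$, output the plan and stop.
> 6. Set $\check z^{t+1}=G_k(z^t)$ and $\theta_{t+1}=\theta_t\big(\sqrt{\theta_t^2+4}-\theta_t\big)/2$.

### 3.1. The guarded ASPOT algorithm

The loop differs from the one printed in [1] in two places. First, line 3 steps from $\tilde z^t$. The printed update steps from $\bar z^t$, but the proof of [1, Lemma 1] uses $\tilde z^t$, so we treat this as a misprint. Second, line 2 is new. It acts only when the primal mass exceeds its target $M$ by a factor of about $(\log n)/\varepsilon$, and it cannot be omitted.

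**Proposition 1.** *Fix $\varepsilon\in(0,1]$, and take $C=I_n$, $r=c=\mathbf 1/n$ and $s=1/2$. Without line 2, Algorithm 1 runs for $\Omega(n/\log n)$ iterations.*

The bound of [1] allows only $\tilde{\mathcal O}(n^{1/3})$ iterations on this instance. Proposition 1 serves only to justify the guard and is not used in proving Theorem 1.

### 3.2. Theoretical lemmas and theorems

Complete proofs are in Section 6. We compare two dual points by their Bregman divergence and by the Hellinger distance between their primal points:
$$
D(y,z)=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle,\qquad \operatorname{dist}(y,z)=\big\|\sqrt{x(y)}-\sqrt{x(z)}\big\|.
$$

**Lemma 1.** *For all $y$, $z$ and $k$:*

- *(a) $D(y,z)\ge\operatorname{dist}(y,z)^2$.*
- *(b) $\varphi(z)-\varphi(G_k(z))=D(z,G_k(z))$.*
- *(c) If $\nabla_k\varphi(y)=0$ and $\delta=\operatorname{dist}(y,z)$, then $\|\nabla_k\varphi(z)\|_1\le2\delta+\delta^2$.*

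**Lemma 2.** *Let $\sigma=\tilde\varepsilon s(1-s)/(8n)$. Then $\varphi$ has a minimizer $z^\star$ with*
$$
\|z^\star\|_\infty\le R:=\|C\|_\infty/\gamma+4\log(1/\sigma).
$$

Write $\varphi^\star=\varphi(z^\star)$, $a_t=1/\theta_t$ and $a_{-1}=0$. Line 6 says that $a_t=\frac12+\sqrt{\frac14+a_{t-1}^2}$, so for $t\ge0$,
$$
a_t^2-a_t=a_{t-1}^2,\qquad 1+t/2\le a_t\le 1+t. \tag{4}
$$
Define Nesterov's potential and the *movement* in iteration $t$ by
$$
\begin{aligned}
\Phi_t&=a_{t-1}^2\big(\varphi(\check z^t)-\varphi^\star\big)+\tfrac L2\|\tilde z^t-z^\star\|^2,\\
\Delta_t&=D(\check z^t,\bar z^t)+D(\grave z^t,\bar z^t)+D(\grave z^t,\hat z^t)+D(z^t,\check z^{t+1}).
\end{aligned}
$$

**Lemma 3.** *Every completed iteration satisfies $\Phi_t-\Phi_{t+1}\ge a_{t-1}^2\Delta_t$.*

**Remark 2.** Each block of constraints is enforced once in every three iterations. While some block has a residual of order $\tilde\varepsilon$ or more, the iterates must travel a distance of that order to enforce it. By Lemma 3, this costs order $t^2\tilde\varepsilon^2$ units of potential. So $T$ iterations cost order $T^3\tilde\varepsilon^2$, out of a budget $\Phi_0=\mathcal O(nLR^2)$. This gives the next theorem.

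**Theorem 2.** *Algorithm 1 stops at an index $t\le1+25\,(nLR^2/\tilde\varepsilon^2)^{1/3}$.*

The last lemma turns a small residual into a small excess cost.

**Lemma 4.** *For any $x\ge0$ and any admissible $b$, ROUND-POT returns in $\mathcal O(n^2)$ operations a point $y\ge0$ with $Ay=b$ and*
$$
\langle d,y\rangle\le\langle d,x\rangle+\|C\|_\infty\|Ax-b\|_1 .
$$

**Remark 3.** Theorem 2 uses only the property $L\ge12M$ of the step size. We may therefore take $L=24$, which gives $\mathcal O\big(n^{7/3}(\|C\|_\infty/\varepsilon)^{4/3}(\log n)^{2/3}\big)$ operations. This matches the rate of [5] for balanced transport.

## 4. Conclusion

The complexity of ASPOT follows from keeping the Bregman terms that the usual analysis of Nesterov's method discards. For the entropic dual, these terms bound the primal movement, and the primal movement bounds the residual. The only smoothness needed is a bound on the mass at the extrapolated point, which the guard provides.

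## 5. Additional Literature Review

The closest works are [1] and its balanced predecessor [5]. The algorithm and the target rate are theirs. The potential $\Phi_t$ goes back to Nesterov [8]. Keeping a remainder of weight $t^2$ in such a potential, in order to get a $t^{-3}$ rate for a squared residual, is a known device [9, 10]. Hellinger distances have been used to measure progress in matrix balancing [11, 12], and the inequalities in Lemma 1 are standard. What we add is the chaining of the remainders by the triangle inequality, from the current iterate to one that satisfies the violated block.

The shift along $\mathbf e$ is the usual passage from the sum-of-exponentials dual to the smooth log-sum-exp dual. It is stated in [13, Proposition 2.1], and that paper also studies the unbounded curvature of the former. A different safeguarded acceleration of balanced Sinkhorn appears in [14].

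Lemma 2 is a variant of the dual bound in [4]. Lemma 4 bounds only the cost of ROUND-POT, whereas [4] bounds its $\ell_1$ displacement with constant 23. Our smaller constant lets us keep the tolerance of [1]. The idea of rounding twice in Section 6.6 is from [3].

## 6. Appendix

### 6.1. Proof of Lemma 1

Put $h=A^\top(y-z)$, so that $x_\ell(y)=x_\ell(z)e^{h_\ell}$ for each coordinate $\ell$. Then
$$
D(y,z)=\sum_\ell x_\ell(z)\big(e^{h_\ell}-1-h_\ell\big),\qquad \operatorname{dist}(y,z)^2=\sum_\ell x_\ell(z)\big(e^{h_\ell/2}-1\big)^2. \tag{5}
$$
The coefficient of $x_\ell(z)$ in the first sum exceeds that in the second by $2(e^{h_\ell/2}-1-h_\ell/2)\ge0$. This proves (a).

Part (b) holds because $G_k$ moves only block $k$, and $\nabla_k\varphi(G_k(z))=0$.

For (c), let $\alpha$ and $\beta$ be the restrictions of $\sqrt{x(y)}$ and $\sqrt{x(z)}$ to the coordinates that occur in block $k$. Then $\|\alpha\|^2=\|\tilde b_k\|_1\le1$, and Cauchy–Schwarz gives
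$$
\|\nabla_k\varphi(z)\|_1\le\|\beta^2-\alpha^2\|_1\le\|\beta-\alpha\|\,\|\beta+\alpha\|\le\delta(2+\delta).\qquad\square
$$

### 6.2. Proof of Lemma 2

Let $P=\|\tilde r\|_1-s$ and $Q=\|\tilde c\|_1-s$. Both are at least $\tilde\varepsilon(1-s)/8$, so $P,Q,s,\tilde r_i,\tilde c_j$ all lie in $[\sigma,1]$.

The multiple of $\tilde r\tilde c^\top$ with mass $s$ has positive slacks, so $\tilde b=Ax^\circ$ for some $x^\circ>0$. With $h=A^\top z$, we get $\varphi(z)=\sum_\ell(e^{h_\ell-d_\ell/\gamma}-x^\circ_\ell h_\ell)$. Each term tends to $+\infty$ as $|h_\ell|\to\infty$, and $A^\top$ is injective. Hence a minimizer $z^\star=(u,v,w)$ exists.

Put $K=e^{-C/\gamma}$, $\kappa=e^{\|C\|_\infty/\gamma}$, $p=e^u$ and $q=e^v$. The condition $Ax(z^\star)=\tilde b$ gives
$$
\|p\|_1=P,\qquad \|q\|_1=Q,\qquad s=e^w\,p^\top Kq,\qquad \tilde r_i=p_i\big(1+e^w(Kq)_i\big).
$$
Since $PQ/\kappa\le p^\top Kq\le1$, the third equation gives $\sigma\le e^w\le\kappa/\sigma^2$. Since $(Kq)_i\le1$, the fourth gives $1\ge p_i\ge\sigma/(1+\kappa/\sigma^2)\ge\sigma^4/\kappa$. The same bounds hold for $q_j$. Taking logarithms proves the lemma. $\square$

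### 6.3. Proof of Lemma 3

Let $g=\nabla\varphi(\bar z^t)$, so that $\grave z^t=\bar z^t-g/L$.

*Descent.* Each entry of $h=-A^\top g/L$ is a sum of at most three entries of $-g/L$, and $-g\le\tilde b\le\mathbf 1$. Thus $h_\ell\le3/L\le1$, which implies
$$
e^{h_\ell}-1-h_\ell\le h_\ell^2\le3\|g\|^2/L^2 .
$$
By (2) and (3), the guard ensures $\|x(\bar z^t)\|_1\le L/12$. So (5) gives $D(\grave z^t,\bar z^t)\le\|g\|^2/(4L)$, and therefore
$$
\varphi(\bar z^t)-\varphi(\grave z^t)=\frac{\|g\|^2}{L}-D(\grave z^t,\bar z^t)\ge\frac{\|g\|^2}{2L}+D(\grave z^t,\bar z^t).
$$
Apply Lemma 1(b) to the two scaling steps and use $\varphi(z^t)\le\varphi(\hat z^t)$. This yields
$$
\varphi(\bar z^t)-\frac{\|g\|^2}{2L}\ge\varphi(\check z^{t+1})+\Delta_t-D(\check z^t,\bar z^t). \tag{6}
$$

*Momentum.* By line 1 and (4), we have $a_t\tilde z^t=a_t\bar z^t+a_{t-1}^2(\bar z^t-\check z^t)$ before the guard. If the guard acts, it moves $\bar z^t$ along $\mathbf e$, and then $\langle g,\mathbf e\rangle=0$ by (3). In either case,
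$$
\begin{aligned}
\tfrac L2\|\tilde z^t-z^\star\|^2-\tfrac L2\|\tilde z^{t+1}-z^\star\|^2
&=a_t\langle g,\tilde z^t-z^\star\rangle-a_t^2\tfrac{\|g\|^2}{2L}\\
&=a_t\langle g,\bar z^t-z^\star\rangle+a_{t-1}^2\langle g,\bar z^t-\check z^t\rangle-a_t^2\tfrac{\|g\|^2}{2L}\\
&\ge a_t^2\Big(\varphi(\bar z^t)-\tfrac{\|g\|^2}{2L}-\varphi^\star\Big)-a_{t-1}^2\Big(\varphi(\check z^t)-\varphi^\star-D(\check z^t,\bar z^t)\Big).
\end{aligned}
$$
The last line uses $\langle g,\bar z^t-y\rangle=\varphi(\bar z^t)-\varphi(y)+D(y,\bar z^t)$ for $y=z^\star$ and $y=\check z^t$, and drops $a_tD(z^\star,\bar z^t)\ge0$. Substituting (6) gives
$$
\Phi_t-\Phi_{t+1}\ge a_t^2\big(\Delta_t-D(\check z^t,\bar z^t)\big)+a_{t-1}^2D(\check z^t,\bar z^t)\ge a_{t-1}^2\Delta_t.\qquad\square
$$

### 6.4. Proof of Theorem 2

Suppose that the test in line 5 fails for $t=0,\dots,T$, where $T\ge2$. Fix $t$ with $2\le t\le T$. The block $k$ with the largest residual at $z^t$ has $\|\nabla_k\varphi(z^t)\|_1>\tilde\varepsilon/3$.

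The points $\check z^{t-1},\check z^t,\check z^{t+1}$ come from scaling steps on three different blocks. So one of them, say $y$, has $\nabla_k\varphi(y)=0$. (If the blocks are instead chosen greedily by largest residual, take $y=\check z^{t+1}$.) Since $\frac27+\frac1{49}<\frac13$ and $\tilde\varepsilon\le1$, Lemma 1(c) forces $\operatorname{dist}(y,z^t)>\tilde\varepsilon/7$.

Each $z^j$ equals $\check z^j$ or $\hat z^j$. Hence the eight pairs of points in $\Delta_{t-1}+\Delta_t$ are the edges of a connected graph that contains $y$ and $z^t$. The triangle inequality, Cauchy–Schwarz and Lemma 1(a) give
$$
\tilde\varepsilon^2/49<\operatorname{dist}(y,z^t)^2\le8(\Delta_{t-1}+\Delta_t).
$$
By Lemma 3 and $a_{t-1}\ge a_{t-2}\ge t/2$, we get $\Phi_{t-1}-\Phi_{t+1}\ge t^2\tilde\varepsilon^2/1568$. The potential is nonnegative and nonincreasing, so summing over $t=2,\dots,T$ gives
$$
\frac{T^3}3\cdot\frac{\tilde\varepsilon^2}{1568}\le2\Phi_0=L\|z^\star\|^2\le3nLR^2 .
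$$
Thus $T\le25\,(nLR^2/\tilde\varepsilon^2)^{1/3}$. $\square$

### 6.5. Proof of Lemma 4

On input $x=(X,p,q)$ and $b=(r,c,s)$, ROUND-POT does the following.

1. It turns $\min\{p,r\}$ into a vector $\bar p$ with $0\le\bar p\le r$ and mass $\|r\|_1-s$, either only lowering entries or only raising them. It obtains $\bar q$ in the same way.
2. It multiplies row $i$ of $X$ by $\min\{1,(r-\bar p)_i/(X\mathbf 1)_i\}$ and column $j$ by $\min\{1,(c-\bar q)_j/(X^\top\mathbf 1)_j\}$. Zero rows and columns are left alone.
3. The row and column sums now fall short of $r-\bar p$ and $c-\bar q$ by vectors $f,f'\ge0$ of equal mass. If $f\neq0$, it adds $ff'^\top/\|f\|_1$.

The result, with slacks $\bar p$ and $\bar q$, is feasible, and the work is $\mathcal O(n^2)$. Since $C\ge0$, only step 3 can raise the cost, by at most $\|C\|_\infty\|f\|_1$.

Write $Ax-b=(\xi,\xi',\tau)$ and $\zeta=X\mathbf 1+\bar p-r$. The entries of $\zeta$ sum to $\tau$. If step 1 lowers entries, the positive parts satisfy $\zeta_+\le\xi_+$. If it raises them, the negative parts satisfy $\zeta_-\le\xi_-$, because each $\bar p_i$ is at least $p_i$ or equal to $r_i$. In both cases $\|\zeta_+\|_1\le\|\xi\|_1+\tau_+$.

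The row factors remove mass $\|\zeta_+\|_1$. Likewise, the column factors remove at most $\|\xi'\|_1+\tau_+$ more. The mass starts at $s+\tau$ and ends at $s$, so
$$
\|f\|_1\le\|\xi\|_1+\|\xi'\|_1+2\tau_+-\tau=\|Ax-b\|_1.\qquad\square
$$

### 6.6. Proof of Theorem 1

*Accuracy.* Let $x=x(z^t)$ at termination, and let $\mathrm{OPT}$ be the optimal cost. By line 5 and (2),
$$
\|C\|_\infty\|Ax-b\|_1\le\tfrac32\tilde\varepsilon\|C\|_\infty=\tfrac3{16}\varepsilon .
$$
By Lemma 4, the output is feasible and costs at most $\langle d,x\rangle+\frac3{16}\varepsilon$. Apply Lemma 4 again, to round an optimal solution to the admissible data $Ax$. This gives $y\ge0$ with $Ay=Ax$ and $\langle d,y\rangle\le\mathrm{OPT}+\frac3{16}\varepsilon$.

It remains to compare $x$ with $y$. Split the coordinates into the groups $(X_{i1},\dots,X_{in},p_i)$, for $i=1,\dots,n$, and the group $q$. Since $Ay=Ax$, the two points have the same mass on every group. Let $\pi$ be $x$ normalized to mass one on each group. Using $d=\gamma(A^\top z^t-\log x)$, we get
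$$
\langle d,x-y\rangle=\gamma\langle\log x,y-x\rangle=\gamma\langle\log\pi,y-x\rangle\le-\gamma\langle\log\pi,x\rangle\le\gamma\|x\|_1\log(n+1).
$$
The last step holds because a distribution on at most $n+1$ points has entropy at most $\log(n+1)$.

By (3), $\|x\|_1\le M+\tilde\varepsilon\le\frac{17}8$. Also $\log(n+1)\le\frac76\log n$ for $n\ge4$. Hence $\langle d,x-y\rangle\le\frac{119}{192}\varepsilon<\frac58\varepsilon$, and the output costs at most $\mathrm{OPT}+\varepsilon$.

*Running time.* Each iteration takes $\mathcal O(n^2)$ operations, and so does the rounding. We have
$$
L\le\frac{24\log n}{\varepsilon},\qquad \frac1{\tilde\varepsilon}=\frac{8\|C\|_\infty}\varepsilon,\qquad R=\mathcal O\Big(\frac{\|C\|_\infty\log n}\varepsilon+\log\frac1{s(1-s)}\Big).
$$
Theorem 2 therefore bounds the number of iterations by $\mathcal O\big(n^{1/3}\|C\|_\infty^{4/3}\varepsilon^{-5/3}\log n\big)$. $\square$

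### 6.7. On the normalization (1)

Adding points of zero mass gives $n\ge4$. Dividing $r,c,s,\varepsilon$ by the larger mass changes the bound by a mass-dependent constant, and the estimate in [1] hides such constants too. Some normalization of the masses is needed: if $s=\|r\|_1>1$, the tolerance printed in [1] is zero and its loop never stops.

If $\varepsilon\ge s\|C\|_\infty$, every feasible plan is an $\varepsilon$-approximation. An upper bound such as $\varepsilon\le1$ is implicit in [1], since scaling $C$ and $\varepsilon$ up together leaves the problem unchanged while sending the stated complexity to zero.

The analysis in [1] does not cover $s=0$, where the scaling step is undefined, or $s=1$, where its dual bound is infinite. Small $s$ was just dealt with. If $s>s':=1-\varepsilon/(2\|C\|_\infty)$, solve the problem with mass $s'$ to accuracy $\varepsilon/2$, and round to mass $s$ by Lemma 4. The optimal cost is nondecreasing in the mass, so this gives an $\varepsilon$-approximation. With these two reductions, the operation count is uniform in $s$.

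### 6.8. Proof of Proposition 1

Here $\tilde b=b$ and $L=\Theta(\log n)$. Put $H=n/L$ and let $n\to\infty$. By symmetry, $u$ and $v$ are constant vectors at every iterate, and we treat them as scalars. Let $N=\sum_{ij}e^{-C_{ij}/\gamma}\sim n^2$ and $y=u+v+w$, so that the plan has mass $m=Ne^y$. Then
$$
\varphi=\big(Ne^y-\tfrac y2\big)+\big(ne^u-\tfrac u2\big)+\big(ne^v-\tfrac v2\big)\ge\tfrac12\big(|y|+|u|+|v|\big)\ge\tfrac12|w|. \tag{7}
$$
The stopping test implies $|m+ne^u-1|+|m-\frac12|\le\frac18$. It therefore needs both $m\ge\frac38$ and $ne^u\ge\frac38$.

The first gradient step gives $\tilde u^1=\tilde v^1\sim-H$ and $\tilde w^1\sim-nH$. We have $-\nabla\varphi\le b$ and $a_t\le t+1$. So the iterations $1\le t\le H/10$ raise $\tilde u$ and $\tilde v$ by at most $H^2/(nL)$ in total, and $\tilde w$ by at most $H^2/L$. For these $t$, without the guard,
$$
\tilde u^{t+1},\tilde v^{t+1}\le-\tfrac H2,\qquad \tilde w^{t+1}\le-\tfrac{nH}2,\qquad \grave z^t=(1-\theta_t)\check z^t+\theta_t\tilde z^{t+1},\qquad \theta_t\ge\tfrac1{t+1}. \tag{8}
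$$

*The first three iterations.* At $t=0$, the scaling step from $\grave z^0=\tilde z^1$ sets $u=-\log n-o(1)$. Then $\varphi(\hat z^0)\sim nH/2$, while $\varphi(0)\sim n^2$, so line 4 selects $\hat z^0$.

From then until the first $w$-step, every point has $w\sim-nH$ and $-2H\le u,v\le0$. Indeed, at such points the gradient has entries $\mathcal O(1)$, and a $v$-step sets $v=-\log n-o(1)$. Thus $m=o(1)$, and the test fails at $t=0,1$.

At $t=2$, (8) gives $\grave u^2,\grave v^2\le-H/6$. The $w$-step makes $m=\frac12$, so $\varphi(\hat z^2)=\mathcal O(H)$. By (7), this is less than $\varphi(\check z^2)$. Hence $\check z^3=z^2=\hat z^2$, and this point has $u\le-H/6$.

*The iterations $3\le t\le H/10$.* The values $\varphi(\check z^t)$ do not increase, so they remain $\mathcal O(H)$, and (7) gives $\check w^t=\mathcal O(H)$. By (8), $\grave w^t\le-n$.

If the current block is $u$ or $v$, then (7) gives $\varphi(\hat z^t)\ge n/2$, and line 4 rejects $\hat z^t$. If the block is $w$, then $\hat u^t=\grave u^t\le\max\{\check u^t,-H/2\}$. The only other change in $u$ comes from the $u$-step in line 6. That step follows a $w$-step, so it starts from $m=\frac12$ and raises $u$ by $-\log(m+ne^u)\le\log2$.

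Consequently, $z^t$ has $u\le-H/6+t\le-H/15$ for all $2\le t\le H/10$. Then $ne^u=o(1)$, and the test fails throughout. The algorithm therefore runs for at least $H/10=\Omega(n/\log n)$ iterations. $\square$
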